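# OPTIMAL RATES OF AGGREGATION UNDER INDEPENDENT SYMMETRIC NOISE WITH NO MOMENTS

Claude

*Autonomous unpublished manuscript*

We study the aggregation of $M$ bounded functions from $N$ observations of an arbitrary bounded regression function on a random design. The errors are independent of the design and have an unknown symmetric law, of which only a bound on one quantile is given. We show that the optimal remainders of the Gaussian theory, for convex and for model selection aggregation, remain attainable with leading constant one. The variance has only to be replaced by the second moment of the error truncated at a level of order $k\sim\ln n/\ln\ln n$, where $n=N/\ln M$. Thus the loss of all moments amounts at worst to dividing the sample size by $k^2$. We prove that this is the exact minimax price, and that a moment of order $p\le2$ reduces it to $k^{2-p}$.

We also give a one-pass algorithm, a data-driven transformation which makes the responses bounded while nearly preserving the regression function, and an application to nonsymmetric errors with infinite variance.

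*Key words and phrases.* Functional aggregation, sharp oracle inequality, heavy tails, misspecification, minimax rate.

## 1. Introduction

Suppose that we observe

$$(x_t,\ y_t=f(x_t)+e_t),\qquad t=1,\dots,N. \tag{1}$$

The points $x_t$ are drawn independently from an unknown distribution $\mu$. The errors $e_t$ are independent copies of a random variable $e$ and are independent of the design. We are given Borel functions $f_1,\dots,f_M$, $M\ge3$, and a number $L$ such that $|f|\le L$ and $|f_i|\le L$. Nothing else is assumed about the Borel function $f$. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the norm and inner product of $L_2(\mu)$, and put

$$f_\lambda=\sum_{i=1}^M\lambda_if_i,\qquad \psi(g)=\|f-g\|^2,\qquad \psi(\lambda)=\psi(f_\lambda).$$

AGGREGATION PROBLEM. For a given convex compact subset $\Lambda$ of the unit $\|\cdot\|_1$-ball, use (1) to produce $\lambda_N\in\Lambda$ with small *regret* $E\psi(\lambda_N)-\min_\Lambda\psi$.

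When $\Lambda$ is the simplex $\Delta=\{\lambda\ge0:\sum_i\lambda_i=1\}$, this is *convex* aggregation. When the benchmark $\min_\Delta\psi$ is relaxed to $\min_i\psi(f_i)$, it is *model selection* aggregation.

Lee, Bartlett and Williamson [11] treated the problem for bounded responses. Juditsky and Nemirovski [8] obtained the regret $O(L(L+\sigma)\sqrt{\ln M/N})$ for all centered errors with variance at most $\sigma^2$. Tsybakov [24] found the optimal orders for Gaussian errors. For a noise level $v$ they are

$$\rho_{MS}(v)=\frac{v^2\ln M}{N},\qquad 
\rho_C(v)=\begin{cases}v^2M/N,&u\le1,\\[2pt] Lv\sqrt{(1+\ln u)/N},&u>1,\end{cases}\qquad u=\frac{Mv}{L\sqrt N}. \tag{2}$$

Much subsequent work on aggregation and least squares allows heavy tails, but it retains at least two moments; see [1, 7, 9, 10, 18, 19]. If only $E|e|^p<\infty$ for some $1<p<2$, stochastic approximation gives the order $N^{-(p-1)/p}$ [21, 25].

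Errors without moments can be handled by medians or robust losses when $f$ is smooth [3] or obeys a linear model [22]. In aggregation neither is assumed, and a change of the loss changes the best element of the class. Clipping the responses distorts the regression function, and the distortion may decay arbitrarily slowly with the clipping level. One could therefore expect that, below two moments, a power of $N$ must be lost, and that without moments no uniform guarantee exists.

We show that this is not so. Our only assumption on the errors is that

$$e\ \text{is symmetric and}\ \ P\{|e|>L\}\le\tfrac14 . \tag{3}$$

Every symmetric law satisfies (3) after $L$ is enlarged. For a positive integer $k$ define the *effective noise level* $v_k$ by

$$v_k^2=E\big(L+\min\{|e|,kL\}\big)^2,\qquad\text{so that}\quad L\le v_k\le(k+1)L. \tag{4}$$

Except where $k$ is declared to be a free parameter, we take

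$$n=N/\ln M,\qquad k=\min\{j:\ j!\ge n\}\sim\frac{\ln n}{\ln\ln n}, \tag{5}$$

and we assume that $n$ exceeds an absolute constant.

THEOREM 1.1. *There are procedures, depending on neither $\mu$ nor the law of $e$, with the following properties under* (3).

(i) *For every $\Lambda$ as above, the output $\lambda_N\in\Lambda$ satisfies*
$$E\psi(\lambda_N)-\min_\Lambda\psi\le\kappa\min\big\{Lv_k\sqrt{\ln M/N},\ v_k^2M/N\big\}.$$

(ii) *The regret of convex aggregation is at most $\kappa\rho_C(v_k)$.*

(iii) *The regret of model selection aggregation is at most $\kappa\rho_{MS}(v_k)$.*

*Here $\kappa$ is an absolute constant, and in* (ii), (iii) *the output belongs to $\Delta$.*

In other words, one can do as well as if the unobserved errors had been clipped at the level $kL$ before being added to $f$. For Cauchy errors of scale comparable to $L$, the rate of [8] is multiplied only by $\sqrt{\ln n/\ln\ln n}$.

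The level in (5) is the right one, including the iterated logarithm. For $0\le p\le2$ let $\mathcal N_p$ consist of the laws satisfying (3) and $E|e|^p\le2L^p$. The last condition is void for $p=0$.

THEOREM 1.2. *Let $0\le p\le2$. In the worst case over $\mu$, over $f,f_1,\dots,f_M$ bounded by $L$, and over error laws in $\mathcal N_p$, the minimax regrets of convex and of model selection aggregation are, within absolute constant factors,*

$$\rho_C(Lk^{1-p/2})\qquad\text{and}\qquad\rho_{MS}(Lk^{1-p/2}).$$

*The lower bounds hold for arbitrary estimators, even when $\mu$ and the error law are known.*

For instance, when $M\ge N$ and no moment is assumed, the optimal rate of convex aggregation is

$$L^2\,\frac{\ln n}{\ln\ln n}\sqrt{\frac{\ln M}{N}}.$$

What replaces the moment condition is the independence of $e_t$ and $x_t$, which is already part of the model of [8]. If the error law may vary with $x$, the worst-case regret does not tend to zero (Proposition 3.1). We do not claim that Theorem 1.1 is sharp for each individual law, and we do not address noise much smaller than $L$.

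Several ingredients have antecedents. Delaigle and Hall [6] use the fact that an unknown symmetric error cancels from the phase of a characteristic function. Eliminating a common unknown factor by cross-multiplication is familiar in blind channel identification [26]. Stable extrapolation from Chebyshev nodes is used, for example, in [14]. Lower bounds by moment matching go back to [12]; see also [4]. To our knowledge, these tools have not been used to obtain sharp oracle inequalities without moments.

Section 2 proves Theorem 1.1, together with a bound for general convex classes. Section 3 contains the lower bounds. Section 4 deals with computation and with the transformation of the responses, and Section 5 with nonsymmetric errors.

We write $P_N$ for the average over the sample, $\kappa$ for positive absolute constants which may change from line to line, and $\asymp$ for equality within such constants. The signs $\varepsilon_t$ are independent, uniform on $\{\pm1\}$ and independent of the data.

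## 2. Aggregation without moments: the stochastic counterpart approach

Since $\psi(g)=\|g\|^2-2\langle f,g\rangle+\|f\|^2$, the responses are needed only to estimate inner products $\langle f,h\rangle$ with known bounded functions $h$. In Sections 2.1–2.3, $k\ge1$ is a free parameter.

### 2.1. Estimating an inner product

Put $\varphi(\omega)=E\cos\omega e$ and

$$A(\omega)=E\,h(x)\frac{\sin\omega f(x)}{\omega},\qquad B(\omega)=E\cos\omega f(x).$$

Then $A(0)=\langle f,h\rangle$ and $B(0)=1$. Independence and symmetry give

$$E\,h(x)\frac{\sin\omega y}{\omega}=\varphi(\omega)A(\omega),\qquad E\cos\omega y=\varphi(\omega)B(\omega). \tag{6}$$

For $|\omega|\le1/(2L)$, assumption (3) yields $\varphi(\omega)\ge\frac34\cos\frac12-\frac14$. Hence

$$B(\omega)\ge\cos\tfrac12>\tfrac78,\qquad \varphi(\omega)B(\omega)\ge\tfrac13. \tag{7}$$

The unknown $\varphi$ cancels from the ratio of the two quantities in (6). This ratio can be estimated from bounded variables as long as $\omega$ stays away from zero, so we have to extrapolate it to $\omega=0$.

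LEMMA 2.1. *There are nodes $\omega_j$ and weights $c_j$, $1\le j\le4k+2$, such that*

$$\frac1{12kL}\le|\omega_j|\le\frac1{2L},\qquad\sum_j|c_j|\le2,$$

*and $P(0)=\sum_jc_jP(\omega_j)$ for every polynomial $P$ of degree at most $2k$.*

PROOF. By scaling, take $2L=1$. Let $m=2k+1$, and let $\omega_j$ be the zeros of the Chebyshev polynomial $T_{2m}$. Then
$$1\ge|\omega_j|\ge\sin\frac{\pi}{4m}\ge\frac1{2m}\ge\frac1{6k}.$$
Since $m$ is odd, $P(\omega)T_m(\omega)/(\omega T_m'(0))$ is a polynomial of degree less than $2m$, equal to $P(0)$ at the origin. Lagrange interpolation of this polynomial gives the required formula, with

$$c_j=-\frac{T_m(\omega_j)\,T_{2m}(0)}{\omega_j^2\,T_m'(0)\,T_{2m}'(\omega_j)}.$$

We have $|T_m'(0)|=m$ and $|T_{2m}'(\omega_j)|\ge2m$, so $|c_j|\le1/(2m^2\omega_j^2)$. Finally, $\sum_j\omega_j^{-2}=-T_{2m}''(0)/T_{2m}(0)=4m^2$. □

Let $s_j(y)=\sin(\omega_jy)/\omega_j$ and $\xi_t=L+\min\{|e_t|,kL\}$. The variable $\xi_t$ is independent of $x_t$, and

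$$|s_j(y_t)|\le\min\{|y_t|,12kL\}\le12\xi_t,\qquad E\xi_t^2=v_k^2. \tag{8}$$

The ratio $A/B$ may have complex poles, so polynomials approximate it only at a geometric rate. The entire functions $A$ and $B$ are approximated at a factorial rate. We therefore fit numerator and denominator separately; this gains the factor $\ln\ln n$.

ALGORITHM 2.1.

1. Compute
$$\hat C_j=\max\{\tfrac13,\ P_N\cos\omega_jy\},\qquad \hat R_j=P_N[h(x)s_j(y)]/\hat C_j .$$

2. Among real polynomials $a,b$ of degree at most $k$ with $b(0)=1$ and $\max_j|b(\omega_j)|\le2$, find a pair minimizing
$$\Phi(a,b)=\sum_j|c_j|\,\big|a(\omega_j)-b(\omega_j)\hat R_j\big|.$$

3. Return $\hat m(h)=a(0)$.

Step 2 is a linear program with $O(k)$ variables and constraints. Write

$$C_j=E\cos\omega_jy,\qquad Z_j(h)=P_N[h(x)s_j(y)]-E[h(x)s_j(y)].$$

PROPOSITION 2.1. *Assume* (3). *For every sample, and simultaneously for all bounded $h$,*

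$$|\hat m(h)-\langle f,h\rangle|\le24\sum_j|c_j|\,|Z_j(h)|+\delta\|h\|. \tag{9}$$

*Here the random variable $\delta$ does not depend on $h$, and $E\delta^2\le\kappa L^2(N^{-1}+k!^{-2})$. In particular,*

$$E\big(\hat m(h)-\langle f,h\rangle\big)^2\le\kappa\|h\|^2\Big(\frac{v_k^2}{N}+\frac{L^2}{k!^2}\Big). \tag{10}$$

PROOF. Let $R_j=A(\omega_j)/B(\omega_j)$. By (6) and (7), $|R_j|\le\frac87L\|h\|$ and

$$|\hat R_j-R_j|=\frac{|Z_j(h)-R_j(\hat C_j-C_j)|}{\hat C_j}\le3|Z_j(h)|+4L\|h\|\,|\hat C_j-C_j|.$$

Let $a_0,b_0$ be the Taylor polynomials of order $k$ of $A,B$ at zero. On $|\omega|\le1/(2L)$ we have $|A-a_0|\le L\|h\|/k!$ and $|B-b_0|\le1/k!$. So $(a_0,b_0)$ is feasible, and

$$\Phi(a_0,b_0)\le6L\|h\|/k!+2\sum_j|c_j|\,|\hat R_j-R_j|.$$

The minimizer $(a,b)$ need not be close to $(a_0,b_0)$. However, $ab_0-a_0b$ is a polynomial of degree at most $2k$, and its value at zero is $\hat m(h)-\langle f,h\rangle$. At the node $\omega_j$ it equals $b_0(a-b\hat R_j)-b(a_0-b_0\hat R_j)$. Lemma 2.1 therefore gives

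$$|\hat m(h)-\langle f,h\rangle|\le2\Phi(a,b)+2\Phi(a_0,b_0)\le4\Phi(a_0,b_0).$$

This proves (9) with $\delta=L\big(24/k!+32\sum_j|c_j||\hat C_j-C_j|\big)$.

Since $C_j\ge1/3$, we have $E(\hat C_j-C_j)^2\le1/N$. By (8), $EZ_j(h)^2\le144v_k^2\|h\|^2/N$. The remaining assertions follow from Minkowski's inequality. □

### 2.2. Convex classes

Let $\mathcal F$ be a convex class of functions bounded by $L$, on which $\psi$ attains its minimum at some $f^*$. Convexity implies

$$r(g):=\psi(g)-\psi(f^*)\ge\|g-f^*\|^2,\qquad g\in\mathcal F. \tag{11}$$

Our counterpart of the difference $\psi(g)-\psi(g')$ is

$$\hat D(g,g')=P_N(g^2-g'^2)-2\hat m(g-g').$$

As $\hat m$ is nonlinear, we use a min–max rule in the manner of Audibert and Catoni [2]. Let $\hat g\in\mathcal F$ minimize $\sup_{g'\in\mathcal F}\hat D(g,g')$ to within $L^2/N$. Define

$$W_N=E\sup_{h\in\mathcal F-f^*}\Big\{\frac1N\sum_{t=1}^N\varepsilon_t\xi_th(x_t)-\|h\|^2\Big\}.$$

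This is an offset Rademacher complexity, of the type which controls least squares [13], with the *clipped* errors as multipliers. We assume that suprema of empirical processes over $\mathcal F$ are measurable, as they are for $\mathcal F=\{f_\lambda:\lambda\in\Lambda\}$. The proof below bounds $r(\hat g)$ by such suprema for every choice of $\hat g$.

THEOREM 2.1. *Under* (3),
$$E\,r(\hat g)\le\kappa\big(W_N+L^2/N+L^2/k!^2\big).$$

PROOF. *Step 1.* For $g\in\mathcal F$ and $h=g-f^*$ put

$$Q(h)=P_N(g^2-f^{*2})-E(g^2-f^{*2}),$$
$$\operatorname{err}(g)=|Q(h)|+48\sum_j|c_j||Z_j(h)|+2\delta\|h\|.$$

By (9), both $|\hat D(g,f^*)-r(g)|$ and $|\hat D(f^*,g)+r(g)|$ are at most $\operatorname{err}(g)$. With $\Gamma=\sup_g\{\operatorname{err}(g)-r(g)/2\}$ we get

$$\frac{r(\hat g)}2-\Gamma\le\hat D(\hat g,f^*)\le\sup_g\hat D(f^*,g)+\frac{L^2}N\le\Gamma+\frac{L^2}N.$$

Hence $r(\hat g)\le4\Gamma+2L^2/N$.

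*Step 2.* Let $\alpha_j=|c_j|/\sum_l|c_l|$. By (11) and Lemma 2.1,

$$\Gamma\le\sup_h\Big\{|Q(h)|-\frac{\|h\|^2}6\Big\}+\sum_j\alpha_j\sup_h\Big\{96|Z_j(h)|-\frac{\|h\|^2}6\Big\}+6\delta^2.$$

Since $h=0$ is allowed, each supremum is at most the sum of its two one-sided versions. We symmetrize each version, which doubles the random term. We then use the contraction principle [17, Lemma 5]: if $\phi_t$ is $\ell_t$-Lipschitz and $c(\cdot)$ is any function, then

$$E_\varepsilon\sup_h\Big\{\sum_t\varepsilon_t\phi_t(h(x_t))-c(h)\Big\}\le E_\varepsilon\sup_h\Big\{\sum_t\varepsilon_t\ell_th(x_t)-c(h)\Big\}.$$

For $Q$ the Lipschitz constant is $2L\le2\xi_t$. For $Z_j$ it is at most $12\xi_t$, by (8). Thus every one-sided supremum has expectation at most

$$E\sup_h\{a X(h)-\|h\|^2/6\},\qquad X(h)=\frac1N\sum_t\varepsilon_t\xi_th(x_t),$$

with an absolute constant $a\ge1$.

The function $h'=h/(6a)$ also lies in $\mathcal F-f^*$, and $aX(h)-\|h\|^2/6=6a^2(X(h')-\|h'\|^2)$. Therefore $E\Gamma\le\kappa W_N+6E\delta^2$. □

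### 2.3. Model selection

For a finite dictionary we combine medians over blocks [21, 15] with an equilibrium version of $Q$-aggregation [5].

Split the sample into $I=2\lceil\log_2M\rceil+1$ blocks of size $\lfloor N/I\rfloor$. For $i<j$, let $G_{ij}$ be the median of the $I$ block values of $\hat D(f_i,f_j)$. Let $\hat d_{ij}$ be the median of the block averages of $(f_i-f_j)^2$. Extend $G$ to an antisymmetric matrix and $\hat d$ to a symmetric one, both with zero diagonal, and put $U=G+\hat d/2$.

By Nash's theorem, a finite symmetric game has a symmetric equilibrium. So there is $\lambda_N\in\Delta$ such that

$$(\lambda_N^TU)_j\le\lambda_N^TU\lambda_N=\tfrac12\lambda_N^T\hat d\,\lambda_N,\qquad j=1,\dots,M. \tag{12}$$

If $N<I$, take any $\lambda_N\in\Delta$.

THEOREM 2.2. *Under* (3),
$$E\psi(\lambda_N)-\min_j\psi(f_j)\le\kappa\Big(\frac{v_k^2\ln M}N+\frac{L^2}{k!^2}\Big).$$

PROOF. The case $N<I$ is trivial, since $\psi\le4L^2$ on $\Delta$. Otherwise, let $d_{ij}=\|f_i-f_j\|^2$ and $D_{ij}=\psi(f_i)-\psi(f_j)$. By (10), each block estimate of $D_{ij}$ or $d_{ij}$ has mean squared error at most $s^2d_{ij}$, where

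$$s^2=\kappa\big(v_k^2\ln M/N+L^2/k!^2\big).$$

Let $\vartheta$ be the smallest number such that $|G_{ij}-D_{ij}|$ and $|\hat d_{ij}-d_{ij}|$ are at most $\vartheta\sqrt{d_{ij}}$ for all $i,j$. A median can be inaccurate only if at least half of the blocks are. Hence, for $z\ge4$,

$$P\{\vartheta>zs\}\le M^22^Iz^{-I}\le(4/z)^I.$$

As $I\ge3$, this gives $E\vartheta^2\le\kappa s^2$.

Write $\lambda=\lambda_N$, fix $j$ and put $\bar d=\sum_i\lambda_id_{ij}$. The bias–variance identity gives

$$\psi(\lambda)-\psi(f_j)=\sum_i\lambda_iD_{ij}-\tfrac12\lambda^Td\lambda,\qquad \tfrac12\lambda^Td\lambda=\sum_i\lambda_i\|f_i-f_\lambda\|^2\le\bar d.$$

Replace the estimates in (12) by their targets and apply Jensen's inequality. We obtain

$$\psi(\lambda)-\psi(f_j)\le-\tfrac12\bar d+\vartheta\sqrt{\bar d}+\tfrac12\vartheta\sqrt{\bar d}+\tfrac12\vartheta\sqrt{2\bar d}\le3\vartheta^2.\qquad\square$$

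### 2.4. Proof of Theorem 1.1

From now on $k$ is given by (5). Then $L^2/N+L^2/k!^2\le2L^2/n$.

We first record some properties of (2). Both rates increase with $v$, and $\rho(v)/v^2$ is nonincreasing. Let $L\le v\le(k+1)L$. Since $n$ is large, we have $u\le M$ and

$$\rho_C(v)\le Lv\sqrt{2/n}\le L^2. \tag{13}$$

Put $K=M$ if $u\le1$, and $K=\lceil L^2/\rho_C(v)\rceil$ if $u>1$. In the second case $K\le M$ and $u/2\le M/K\le u\sqrt{1+\ln u}$. In both cases, therefore,

$$\rho_C(v)\asymp\frac{v^2K(1+\ln(M/K))}N,\qquad\rho_C(v)\le\frac{2L^2}K. \tag{14}$$

In particular, $\rho_{MS}(v)\le\kappa\rho_C(v)$.

Assertion (iii) is Theorem 2.2.

For (i), apply Theorem 2.1 to $\mathcal F=\{f_\lambda:\lambda\in\Lambda\}$. Conditioning on the data and bounding a maximum of Rademacher sums, we get

$$W_N\le2E\max_i|X(f_i)|\le2Lv_k\sqrt{2\ln(2M)/N}. \tag{15}$$

Next, let $\{h_l\}$ be an orthonormal basis of the span of the $f_i$ in $L_2(\mu)$. Maximizing over the whole span gives $W_N\le\frac14\sum_lEX(h_l)^2\le v_k^2M/(4N)$. This proves (i).

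For (ii) we use Maurey's argument, as in [8, 24]. Draw $J$ dictionary elements independently according to a minimizer of $\psi$ on $\Delta$. Their average has expected risk at most $\min_\Delta\psi+L^2/J$. For $J\le2M$, the logarithm of the number of such averages is at most $J(1+\ln(3M/J))$.

On the first half of the sample, apply Theorem 2.2 to the dictionary of these averages, for each $J=1,2,4,\dots$ not exceeding $2M$. On the same half compute the estimator from (i). By (14), one of these candidates has regret at most $\kappa\rho_C(v_k)$: the last one if $u\le1$, and the one with $K\le J<2K$ if $u>1$.

There are at most $\log_2M+3$ candidates. Aggregating them on the second half by Theorem 2.2 adds at most $\kappa\rho_{MS}(v_k)$ to the regret. □

## 3. Lower bound

Call a positive, even, infinitely differentiable density $q$ *$H$-regular*, where $H\ge1$, if

$$|q^{(m)}(y)|\le(H/L)^mq(y)\quad(m\ge1),\qquad q(t)\le Hq(y)\quad\text{for }|t|\ge|y|/2. \tag{16}$$

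We write $c_H$ and $\kappa_H$ for positive constants depending only on $H$.

THEOREM 3.1. *Let the errors satisfy* (3) *and have an $H$-regular density. Let $n\ge\kappa_H$ and*

$$w^2=L^2+E\,e^2\mathbf 1\{|e|\le kL\}.$$

*There exist a design $\mu$ and a dictionary bounded by $L$ with the following property. For every estimator $\hat f$, which may depend on $\mu$ and on the error law, there is $f$ with $|f|\le L$ such that*

$$E\psi(\hat f)-\min_\Delta\psi\ge c_H\rho_C(w).$$

*The same holds for model selection aggregation, with $\rho_{MS}(w)$ in place of $\rho_C(w)$.*

COMMENT. For a regular density satisfying (3), the classical rates are thus attainable as $n\to\infty$ if and only if the variance is finite.

The reason is that a regular density is so smooth that its translates by amounts up to order $kL$ are close to signed combinations of its translates by at most $L$. A weak signal bounded by $L$ can therefore imitate a perturbation of the tails. The next lemma makes this precise. We take $L=1$ until the theorem is proved.

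LEMMA 3.1. *Let $q$ be $H$-regular and $R\ge1$. Put*

$$V=\int_{-R}^Rt^2q(t)\,dt,\qquad m=\lceil8H(R+1)\rceil,\qquad\theta_0=V^{1/2}(3R+3)^{-m}.$$

*There are probability measures $\pi_\theta$ on $[-1,1]$, $|\theta|\le\theta_0$, such that $\pi_\theta$ has mean $\theta$ and*

$$\mathrm{KL}(\pi_\theta*q\,\|\,\pi_0*q)\le\kappa_H\theta^2/V. \tag{17}$$

PROOF. *Step 1.* The first condition in (16) gives

$$\exp(-H|t|)\le q(y-t)/q(y)\le\exp(H|t|).$$

The second gives $q*q\le2Hq$, because one of $|t|$, $|y-t|$ is at least $|y|/2$.

Put $D(t)=V^{-1}tq(t)\mathbf 1\{|t|\le R\}$. Then

$$\int D=0,\qquad\int tD(t)\,dt=1,\qquad\int\frac{D^2}q=\frac1V,\qquad\int|D|\le V^{-1/2}.$$

By the Cauchy–Schwarz inequality, $(D*q)^2\le((D^2/q)*q)\,(q*q)$. Consequently,

$$\int\frac{(D*q)^2}{q}\le\frac{2H}V. \tag{18}$$

*Step 2.* We now move $D$ into $[-1,1]$. Let $-1=u_1<\dots<u_m=1$ be equally spaced, with Lagrange basis polynomials $l_1,\dots,l_m$. Let $\eta$ be the signed measure with mass $\int l_iD$ at $u_i$. It is odd. It has total mass $0$ and first moment $1$, since interpolation reproduces affine functions.

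For $|t|\le R$,

$$\sum_i|l_i(t)|\le\sum_{i=1}^m\frac{\big((R+1)(m-1)/2\big)^{m-1}}{(i-1)!\,(m-i)!}=\frac{((R+1)(m-1))^{m-1}}{(m-1)!}\le(3R+3)^m.$$

So the total variation of $\eta$ is at most $1/\theta_0$. The interpolation remainder formula and (16) give, again for $|t|\le R$,

$$\Big|q(y-t)-\sum_il_i(t)q(y-u_i)\Big|\le\frac{(H(R+1))^m}{m!}\exp(HR)\,q(y)\le\Big(\frac38\Big)^m\exp(HR)\,q(y)\le q(y).$$

Hence $|\eta*q-D*q|\le V^{-1/2}q$. Together with (18), this yields $\int(\eta*q)^2/q\le6H/V$.

*Step 3.* Let $\pi_0$ be $|\eta|$ normalized to unit mass. It is symmetric. For $|\theta|\le\theta_0$, the measure $\pi_\theta=\pi_0+\theta\eta$ is a probability measure with mean $\theta$. Since $\pi_0*q\ge\exp(-H)q$, bounding the Kullback divergence by the $\chi^2$-divergence gives (17). □

PROOF OF THEOREM 3.1. *Step 1: choice of $R$.* Let $V(R)=\int_{-R}^Rt^2q(t)\,dt$. By (3) and (16), $q\ge c_H$ on $[-1,1]$, so $V(1)\ge c_H$.

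Since $(k-1)!<n$, we have $k\ln k\le\kappa\ln n$. We can therefore choose $c=c(H)\in(0,1)$ such that $R=ck$ satisfies $R\ge1$ and $(3R+3)^m\le n^{1/8}$ for all $n\ge\kappa_H$. A change of variable and (16) give $V(k)\le Hc^{-3}V(ck)$. Thus Lemma 3.1 applies with

$$V\ge c_Hw^2,\qquad\theta_0\ge c_Hn^{-1/8}. \tag{19}$$

*Step 2: the hypotheses.* For model selection let $K=1$ and $\rho=\rho_{MS}(w)$. For convex aggregation let $\rho=\rho_C(w)$, take $K$ from (14) with $v=w$, and replace it by $\max\{1,\lfloor K/4\rfloor\}$. In both cases

$$\rho\asymp\frac{w^2K(1+\ln(M/K))}N,\qquad\rho\le\frac\kappa K,\qquad\rho\le\frac{\kappa k}{\sqrt n}.$$

There is a family $\mathcal S$ of at least three $K$-element subsets of $\{1,\dots,M\}$ whose pairwise symmetric differences have at least $K/2$ elements, and for which $\ln|\mathcal S|\ge\kappa K(1+\ln(M/K))$. For $K=1$, take all singletons. For $4K\le M$, this is the sparse Varshamov–Gilbert bound [16, Lemma 4.10]; if that bound yields fewer than three sets, take four disjoint ones.

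Let $\mu$ be uniform on $\{\pm1\}^M\times\{1,\dots,Q\}$, with $Q$ large, and let $x^1,\dots,x^M$ be the sign coordinates. Put

$$\gamma^2=c_H\rho,\qquad f_i(x)=\gamma\sqrt K\,x^i,\qquad g_S=\frac1K\sum_{i\in S}f_i\quad(S\in\mathcal S).$$

For small $c_H$ we have $|f_i|\le1$. Moreover,

$$\|g_S\|=\gamma,\qquad Eg_S^4\le3\gamma^4,\qquad\|g_S-g_{S'}\|\ge\gamma/\sqrt2\quad(S\ne S').$$

Let $\theta_S$ be $g_S$ clipped to $[-\theta_0,\theta_0]$. By (19), $\gamma/\theta_0\le\kappa_Hk^{1/2}n^{-1/8}$. So for $n\ge\kappa_H$,

$$\|g_S-\theta_S\|\le\sqrt3\,\gamma^2/\theta_0\le\gamma/20,\qquad\|\theta_S-\theta_{S'}\|\ge0.6\gamma. \tag{20}$$

*Step 3: a random regression function.* Draw $S$ uniformly from $\mathcal S$. Then draw the values $f(x)$ independently, with laws $\pi_{\theta_S(x)}$. Every realization satisfies $|f|\le1$, so we may assume $|\hat f|\le1$.

Given $S$ and the sample, $f(x)$ has mean $\theta_S(x)$ at every unsampled point. The sampled points have total measure at most $N/Q$. Since $g_S$ is among the competitors, the average regret is at least

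$$E\big[\|\hat f-f\|^2-\|g_S-f\|^2\big]\ge E\big[\|\hat f-\theta_S\|^2-\|g_S-\theta_S\|^2\big]-8N/Q. \tag{21}$$

The design points are distinct with probability at least $1-N^2/Q$. Therefore, given $S$, the law of the sample is within $N^2/Q$ in total variation of the law $P_S$ of $N$ independent pairs with $x\sim\mu$ and $y\,|\,x\sim\pi_{\theta_S(x)}*q$.

*Step 4: Fano's inequality.* Let $P_0$ be the analogous law for $\theta\equiv0$. By (17) and (19),

$$\mathrm{KL}(P_S\|P_0)\le\kappa_HN\gamma^2/w^2\le\tfrac1{10}\ln|\mathcal S|,$$

provided the constant in the definition of $\gamma$ is small. Under the laws $P_S$, every rule for identifying $S$ errs with probability at least $0.9-\ln2/\ln3>0.26$. In the actual experiment this probability is at least $1/4$ when $Q$ is large.

Apply this to the rule which selects the $\theta_S$ nearest to $\hat f$. By (20), $E\|\hat f-\theta_S\|^2\ge(0.3\gamma)^2/4$. For large $Q$, (20) and (21) show that the average regret exceeds $\gamma^2/100$. So does the regret at some realization of $f$. □

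PROOF OF THEOREM 1.2. On $\mathcal N_p$ we have

$$v_k^2\le2L^2+2(kL)^{2-p}E|e|^p\le6L^2k^{2-p}.$$

The upper bounds thus follow from Theorem 1.1.

For the lower bounds, let $\zeta$ have the density

$$q_0(y)\propto\Big(\frac{y-\sin y}{y^3}\Big)^2.$$

On the real line $q_0(y)\asymp(1+|y|)^{-4}$. Also, $q_0$ is entire and $|q_0(z)|\le\kappa\exp(2|\mathrm{Im}\,z|)(1+|z|)^{-4}$. Cauchy's estimate on the circle of radius $m$ about $y$ gives

$$|q_0^{(m)}(y)|\le\kappa\,m!\,m^{-m}\exp(2m)(1+m)^4(1+|y|)^{-4}\le\kappa^mq_0(y).$$

Rescale $\zeta$ so that $E\zeta^2=1/8$. Let $e=LZ\zeta$, where $Z\ge1$ is independent of $\zeta$. Both conditions in (16) survive dilation and mixing, so $e$ has an $H$-regular density with an absolute constant $H$. If $P\{Z>1\}\le1/8$, then (3) holds by Chebyshev's inequality.

Take $Z=k$ with probability $k^{-p}/8$, and $Z=1$ otherwise. Then $E|e|^p\le\frac98L^p$, and

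$$w^2\ge\tfrac18k^{2-p}L^2\,E\zeta^2\mathbf 1\{|\zeta|\le1\}.$$

Theorem 3.1 completes the proof. □

EXAMPLE. The unfavorable law need not depend on $N$. Fix $0<\alpha\le2$, and in the last construction let $P\{Z>z\}=z^{-\alpha}/8$ for $z\ge1$. Up to factors depending on $\alpha$, the density of $e$ is $L^{-1}(1+|y|/L)^{-1-\alpha}$. Both $v_k^2$ and $w^2$ then have the order $L^2k^{2-\alpha}$ if $\alpha<2$, and $L^2\ln k$ if $\alpha=2$. So Theorems 1.1 and 3.1 match for this single law.

Finally, independence of the errors and the design cannot be dropped.

PROPOSITION 3.1. *Suppose that the law of $e_t$ may depend on $x_t$, subject to* (3) *holding conditionally on $x_t$. For a dictionary containing the constants $\pm L/7$, and for every $N$, the worst-case regret of model selection or convex aggregation is at least $L^2/50$.*

PROOF. Let $\mu$ be uniform on $Q$ points, and let $S=\pm1$ be a random sign. Independently at each point, set $f(x)=SL$ with probability $4/7$ and $f(x)=-SL$ otherwise. Given $S$, the mean of $f(x)$ is $SL/7$.

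Where $f(x)=-SL$, let the error vanish. Where $f(x)=SL$, let it vanish with probability $3/4$ and otherwise be uniform on $[-R,R]$.

Given $S$, a response has atoms of mass $3/7$ at both $L$ and $-L$. Its remaining mass is uniform on $[SL-R,SL+R]$. The two laws differ by at most $L/R$ in total variation. We argue as in Step 3 above, with $g_S=\theta_S=SL/7$. As $Q,R\to\infty$, the average regret is at least $L^2/49-o(1)$, uniformly over estimators. □

## 4. Aggregation without moments: the stochastic approximation approach

MOTIVATION. The min–max rule of Section 2.2 was not designed for computation. In contrast, for simple sets $\Lambda$ the algorithm of [8] makes one pass through the data, with $O(MN)$ operations and $O(M)$ memory. We show that the first bound in Theorem 1.1(i) can be reached at almost the same cost.

### 4.1. The algorithm

We use the following property of stochastic mirror descent [21, 20]. Suppose that a convex function on $\Lambda$ has unbiased gradient estimates with $\|\cdot\|_\infty$-norm at most $G$. Then $N$ steps yield a point of $\Lambda$ with expected optimality gap at most $\kappa G\sqrt{\ln M/N}$. For the simplex and for the $\|\cdot\|_1$-ball, a step costs $O(M)$ operations.

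ALGORITHM 4.1.

1. Accumulate the sums required by Algorithm 2.1 for $h=f_1,\dots,f_M$ over the first half of the sample. Let $\hat b_i$ be $\hat m(f_i)$ clipped to $[-L^2,L^2]$.

2. On the second half, run mirror descent for the function $\|f_\lambda\|^2-2\hat b^T\lambda$ on $\Lambda$. Use the gradient estimates with entries $2f_\lambda(x_t)f_i(x_t)-2\hat b_i$, for which $G=4L^2$.

For the simplex or the ball, and apart from evaluating the $f_i$, the cost is as follows.

| Algorithm 4.1 | |
|---|---|
| Passes through the data | one |
| Stored sums | $O(kM)$ |
| Operations | $O(kMN)$, plus $M$ linear programs with $O(k)$ variables and constraints |

THEOREM 4.1. *Under* (3), *the regret of Algorithm* 4.1 *is at most $\kappa Lv_k\sqrt{\ln M/N}$.*

PROOF. Let $b_i=\langle f,f_i\rangle$. Symmetrization, (8) and the maximal inequality used in (15) give $E\max_i|Z_j(f_i)|\le\kappa Lv_k/\sqrt n$ for each $j$. By (9),

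$$E\|\hat b-b\|_\infty\le\kappa Lv_k/\sqrt n. \tag{22}$$

The excess risk is at most $4\|\hat b-b\|_\infty$ plus the optimality gap in step 2. The expectation of this gap is at most $\kappa L^2/\sqrt n$. □

### 4.2. Transforming the responses

At the price of raising the truncation level to order $\ln N$, the noise can be dealt with in advance, with no reference to a dictionary. Let $N\ge2$, and take the nodes and weights of Lemma 2.1 with $k'=\lceil\log_{16}N\rceil$ in place of $k$. From the $N$ responses alone, form

$$\tau(y)=\sum_jc_j\frac{\sin\omega_jy}{\omega_j\hat C_j}.$$

THEOREM 4.2. *Assume* (3) *and $|f|\le L$. Then $|\tau(y)|\le6\min\{|y|,12k'L\}$. Moreover, let*

$$\beta=\sup_{|z|\le L}\big|E_e\,\tau(z+e)-z\big|,$$

*where $E_e$ averages over a new error with $\tau$ held fixed. Then $(E\beta^2)^{1/2}\le24L/\sqrt N$.*

PROOF. The first assertion follows from Lemma 2.1 and $\hat C_j\ge1/3$.

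For $|z|\le L$ put $R_z(\omega)=\sin(\omega z)/(\omega B(\omega))$. By (6),

$$E_e\tau(z+e)=\sum_jc_jR_z(\omega_j)\,C_j/\hat C_j.$$

In the complex disc $|\omega|\le1/L$ we have $|B(\omega)|\ge2-\cosh1$ and $|\sin(\omega z)/\omega|\le L\sinh1$. So $R_z$ is analytic there, and $|R_z|\le3L$. On $|\omega|\le1/(2L)$ it therefore differs from its Taylor polynomial of order $2k'$ by at most $3L\,4^{-k'}$.

Since $R_z(0)=z$, Lemma 2.1 gives

$$\beta\le6L\,4^{-k'}+9L\sum_j|c_j|\,|\hat C_j-C_j|.$$

It remains to use $4^{-k'}\le N^{-1/2}$ and $E(\hat C_j-C_j)^2\le1/N$. □

Thus further observations $(x_t,\tau(y_t))$ have responses of size $O(L\ln N)$, and their regression function $\tilde f$ satisfies $\sup|\tilde f-f|\le\beta$. They can be passed to any method for independent pairs with bounded responses.

The bias costs little. For a convex class $\mathcal F$ as in Section 2.2 and any $g\in\mathcal F$, (11) gives

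$$r(g)\le\|\tilde f-g\|^2-\|\tilde f-f^*\|^2+2\beta\sqrt{r(g)}.$$

Hence

$$r(g)\le2\Big(\|\tilde f-g\|^2-\inf_{g'\in\mathcal F}\|\tilde f-g'\|^2\Big)+4\beta^2.$$

A regret bound for an $\mathcal F$-valued method on the transformed data therefore carries over to the original problem, with a factor $2$ and an additional term $O(L^2/N)$.

## 5. Application: nonsymmetric errors

If the errors are not centered in any sense, $f$ is identifiable only up to an additive constant. The natural risk is then $\operatorname{Var}_\mu(f-f_\lambda)$.

Group the observations in pairs $(x,y)$, $(x',y')$. Then $(y-y')/2$ is an observation of the function $(f(x)-f(x'))/2$ with the symmetric error $(e-e')/2$. Transform the dictionary in the same way. The risk of $\lambda$ in the new problem is $\frac12\operatorname{Var}_\mu(f-f_\lambda)$, and we obtain the following.

COROLLARY 5.1. *Let $e$ have any law with $P\{|e-e'|>2L\}\le1/4$, where $e'$ is an independent copy of $e$. Then Theorem* 1.1 *holds for the risk $\operatorname{Var}_\mu(f-f_\lambda)$, with $v_k$ computed from $(e-e')/2$.*

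We can now return to the setting of [8], with centered errors and the risk $\psi$, and replace the variance by a lower moment. Only one number, the mean of $f$, has to be estimated at the slow rate, and its error enters the regret squared.

THEOREM 5.1. *Let $1<p\le2$, and suppose only that $Ee=0$ and $E|e|^p\le2L^p$. For every $\Lambda$ there is a procedure whose regret is at most*

$$\kappa L^2\Big(k^{1-p/2}\sqrt{\frac{\ln M}N}+N^{-2(p-1)/p}\Big). \tag{23}$$

*For $\Lambda=\Delta$ and $M\ge N$, this is the minimax order in the worst case over $\mu$, $f$, the dictionary and the error law.*

In particular, the exponent $1/2$ of [8] survives for all $p\ge4/3$. When $M$ is polynomial in $N$, it does not survive for $p<4/3$.

PROOF. *Step 1.* The error $(e-e')/2$ satisfies (3) with $8L$ in place of $L$, and its $p$th absolute moment is at most $2L^p$. Applying (22) to the paired sample, we get estimates $\hat a_i$ of $a_i=\operatorname{Cov}_\mu(f,f_i)$ with

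$$E\|\hat a-a\|_\infty\le\kappa L^2k^{1-p/2}/\sqrt n.$$

Let $\nu=\int f\,d\mu$. Split the responses into five blocks of size $\lfloor N/5\rfloor$, and let $\hat\nu$ be the median of the block means, clipped to $[-L,L]$. The von Bahr–Esseen inequality [23] states that $E|\sum X_t|^p\le2\sum E|X_t|^p$ for independent centered $X_t$. Hence a block mean deviates from $\nu$ by more than $zLN^{-(p-1)/p}$ with probability at most $\kappa z^{-p}$. For the median this probability is at most $\kappa z^{-3p}$, and so

$$E(\hat\nu-\nu)^2\le\kappa L^2N^{-2(p-1)/p}.$$

*Step 2.* Put $\hat b_i=\hat a_i+\hat\nu P_Nf_i$, and let $\lambda_N$ minimize $P_Nf_\lambda^2-2\hat b^T\lambda$ on $\Lambda$. We have

$$\hat b_i-\langle f,f_i\rangle=(\hat a_i-a_i)+\hat\nu(P_Nf_i-Ef_i)+(\hat\nu-\nu)Ef_i .$$

Let $r$ be the excess risk of $\lambda_N$. Comparing $\lambda_N$ with a minimizer of $\psi$, and using (11) for the last term above, we get

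$$r\le2\max_{i,j}|P_Nf_if_j-Ef_if_j|+4\|\hat a-a\|_\infty+4L\max_i|P_Nf_i-Ef_i|+2|\hat\nu-\nu|\sqrt r.$$

By Hoeffding's inequality, the first and third terms have expectation at most $\kappa L^2/\sqrt n$. The last term is at most $r/2+2(\hat\nu-\nu)^2$. This proves (23).

*Step 3.* The laws in $\mathcal N_p$ are admissible here. For $M\ge N$, Theorem 1.2 therefore shows that the first term in (23) is necessary.

For the second term, let $\gamma=L(2N)^{-(p-1)/p}$, and take a dictionary containing the constants $0$ and $L$. Consider two hypotheses. Under the first, $f=0$ and $y=0$. Under the second, $f=\gamma$, while $y=2N\gamma$ with probability $1/(2N)$ and $y=0$ otherwise.

In the second case $Ee=0$ and $E|e|^p\le\gamma^p((2N)^{p-1}+1)\le2L^p$. Also, all $N$ responses vanish with probability at least $1/2$. Both regression functions lie in the convex hull of the dictionary, so any estimator has regret at least $\gamma^2/8$ under one of the two hypotheses. □
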